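# Controlling the variance of aggregated cumulative covariances via an inequality between sums of rank dependence coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how many arbitrarily dependent continuous covariates can be aggregated in the cumulative covariance statistic while it remains close to its second-order projection. For a response of finite variance that is independent of the covariates, we compute the variance of the statistic exactly. The leading term is the sum of the Blum–Kiefer–Rosenblatt coefficients over all pairs of covariates, whereas the remainder involves the sum of Hoeffding's coefficients. For a single pair, neither coefficient is bounded by a constant multiple of the other. Our main result is that the two sums, diagonal terms included, agree up to a factor of order $(\log\log p)^4$ for every copula in dimension $p$. The sum of the squared Kendall's taus is at most an absolute constant times the first sum. Consequently, under marginal mean independence and two-sided bounds on the conditional second moment of the centered response, the projection is accurate for every copula whenever $\log\log p=o(n^{1/4})$, where $n$ is the sample size. We do not determine whether the iterated logarithm can be removed.

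**Key words:** Blum–Kiefer–Rosenblatt coefficient; cumulative covariance; high dimension; Hoeffding's coefficient; Kendall's tau.

## 1 Introduction

Let $Y$ be a response and let $\mathbf x=(X_1,\ldots,X_p)^{\mathrm T}$ be a vector of covariates with continuous marginal distributions. A model-free way to express that the covariates have no marginal effects is the hypothesis

$$H_0':\ E(Y\mid X_s)=E(Y)\ \text{ almost surely, for all }1\le s\le p.\tag{1.1}$$

Zhong and Chen (2011) tested for covariate effects in a high-dimensional linear model, and Zhang et al. (2018) tested (1.1) by adding up martingale difference divergences. Li et al. (2023) added up the cumulative covariances of Zhou et al. (2020) instead. Their statistic $T_{n,p}$ is a U-statistic of order five that uses the covariates only through their ranks. Its limit theory rests on replacing it by its second-order projection, a step that is asserted for every rate of growth of $p$.

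Ranking makes this step delicate. The error in each of the $p$ coordinates is small, but the errors are dependent, and their total must be compared with the standard deviation of the projection. That standard deviation is governed by the coefficients $R_{st}$ of Blum et al. (1961). We shall see that the total error involves the coefficients $D_{st}$ of Hoeffding (1948). These do not appear in Li et al. (2023, Section S.3), where the highest variance component is bounded through a product of two factors with different thresholds. In the kernel of $T_{n,p}$, the two factors share their threshold. This raises the following question: *how large can $\sum_{s,t}D_{st}$ be, relative to $\sum_{s,t}R_{st}$?*

The two coefficients have long been compared for one pair of variables. Yanagimoto (1970) showed that $D_{st}$ may vanish while $R_{st}>0$, and Even-Zohar (2020) gave further examples. The sign covariance of Bergsma and Dassios (2014) satisfies $\tau^*_{st}=12D_{st}+24R_{st}$ for continuous margins (Yanagimoto, 1970; Drton et al., 2020). Bergsma and Dassios (2026) extended this decomposition to ties and obtained lower bounds on $\tau^*_{st}$ in terms of $R_{st}$ and of Kendall's tau. Our problem calls for upper bounds in terms of $R_{st}$. Sums of such coefficients are used to test independence by Leung and Drton (2018) and Zhou et al. (2024), but we know of no earlier result that compares the two sums under an unrestricted copula.

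No constant works term by term, as Section 3.1 shows. Our approach uses the fact that all the pairs come from one random vector. The contributions are as follows.

- When $Y$ has finite variance and is independent of $\mathbf x$, we obtain $\mathrm{var}(T_{n,p})$ in closed form for all $n\ge5$ and all $p$.

- For every $\mathbf x$ with continuous margins, we prove that
$$\sum_{s,t=1}^pR_{st}\le\sum_{s,t=1}^pD_{st}\le C\{\log\log(90p)\}^4\sum_{s,t=1}^pR_{st},\qquad \sum_{s,t=1}^p\tau_{st}^2\le C\sum_{s,t=1}^pR_{st},$$
where $\tau_{st}$ is Kendall's tau and $C$ is an absolute constant.

- Under (1.1) and Assumption 1 below, we justify the projection of $T_{n,p}$ for every copula whenever $\log\log p=o(n^{1/4})$. The dimension may thus be doubly exponential in a power of $n$.

Section 2 contains the variance formula, the main inequality and its consequence for the null distribution. Section 3 contrasts single pairs with sums and treats Kendall's tau. Section 4 describes what remains open. The proofs are collected in the supplement.

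## 2 The Variance of the Aggregated Statistic

### 2.1 Two existing coefficients of dependence

Throughout, $X_s$ has a continuous distribution function $F_s$, and $U_s=F_s(X_s)$. Let $\mu_{st}$ be the law of $(U_s,U_t)$, and let $\lambda$ be Lebesgue measure on $[0,1]^2$. Define

$$\Delta_{st}(u,v)=\mathrm{pr}(U_s\le u,U_t\le v)-uv,\qquad R_{st}=\int\Delta_{st}^2\,d\lambda,\qquad D_{st}=\int\Delta_{st}^2\,d\mu_{st},$$

and write

$$\mathcal R=\sum_{s,t=1}^pR_{st},\qquad\mathcal D=\sum_{s,t=1}^pD_{st}.$$

Both sums are second moments. Put $g_s(\mathbf x;u)=I(U_s\le u)-u$ for $0\le u\le1$, and $g_s(\mathbf x;u)=0$ otherwise. For independent copies $\mathbf x_1,\mathbf x_2,\mathbf x_3$ of $\mathbf x$, with $U_{is}=F_s(X_{is})$, let

$$M(\mathbf x_1,\mathbf x_2;\mathbf x_3)=\sum_{s=1}^pg_s(\mathbf x_1;U_{3s})\,g_s(\mathbf x_2;U_{3s}),\qquad K(\mathbf x_1,\mathbf x_2)=E(M\mid\mathbf x_1,\mathbf x_2).$$

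Since $E\{g_s(\mathbf x;u)g_t(\mathbf x;v)\}=\Delta_{st}(u,v)$, we have

$$E(K^2)=\mathcal R,\qquad E(M^2)=\mathcal D.\tag{2.1}$$

The same calculation shows that $(R_{st})$ is a Gram matrix. Its entries are nonnegative and its diagonal entries equal $1/90$, so

$$90\le p^2/\mathcal R\le90p.\tag{2.2}$$

### 2.2 The CCov-based statistic revisited

Let $\mathbf z_i=(\mathbf x_i,Y_i)$, $i=1,\ldots,n$, be a random sample with $n\ge5$. Write $(n)_k=n(n-1)\cdots(n-k+1)$ and $\psi_s(i,j,r)=I(X_{is}<X_{rs})-I(X_{js}<X_{rs})$. The statistic of Li et al. (2023) is

$$T_{n,p}=\frac1{4(n)_5}\sum_{s=1}^p\sum_{(i,j,k,l,r)}(Y_i-Y_j)(Y_k-Y_l)\,\psi_s(i,j,r)\,\psi_s(k,l,r),$$

where the inner sum runs over distinct indices. Put $e=Y-E(Y)$, $e_i=Y_i-E(Y)$ and $K_{ij}=K(\mathbf x_i,\mathbf x_j)$. Under $H_0'$, the second-order projection of $T_{n,p}$ and its variance are

$$\widehat T_{n,p}=\frac1{(n)_2}\sum_{(i,j)}e_ie_jK_{ij},\qquad\mathrm{var}(\widehat T_{n,p})=\frac{2S^2}{n(n-1)},\qquad S^2=E(e_1^2e_2^2K_{12}^2).$$

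This $S^2$ is the one used by Li et al. (2023).

### 2.3 Exact variance

**Theorem 1.** *Suppose that $Y$ is independent of $\mathbf x$ and has variance $\sigma^2\in(0,\infty)$. Then*

$$\mathrm{var}(T_{n,p})=\frac{2\sigma^4\{(n-2)\mathcal R+\mathcal D\}}{n(n-1)(n-3)},\qquad\frac{\mathrm{var}(T_{n,p})}{\mathrm{var}(\widehat T_{n,p})}=1+\frac{1+\mathcal D/\mathcal R}{n-3}.$$

Even in this simplest null model, the projection captures the variance if and only if $\mathcal D/\mathcal R=o(n)$. For independent covariates the ratio $\mathcal D/\mathcal R$ equals 3. It is also bounded when the copula densities of all pairs $s\ne t$ are uniformly bounded. In general, the elementary bound $D_{st}\le1/30$ gives only $\mathcal D/\mathcal R\le3p$.

### 2.4 The main inequality

**Theorem 2.** *There is an absolute constant $C$ such that, for every $p\ge1$ and every $p$-dimensional random vector with continuous margins,*

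$$\mathcal R\le\mathcal D\le C\{\log\log(p^2/\mathcal R)\}^4\,\mathcal R\le C\{\log\log(90p)\}^4\,\mathcal R.$$

The copula may be singular, and no moment, mixing or sparsity condition is imposed. By the identity $\tau^*_{st}=12D_{st}+24R_{st}$, we also obtain

$$36\,\mathcal R\le\sum_{s,t=1}^p\tau^*_{st}\le C'\{\log\log(90p)\}^4\,\mathcal R$$

for another absolute constant $C'$.

The idea of the proof is as follows. We split both factors $g_s$ in $M$ into components at dyadic scales. For a pair $(s,t)$, the expansion of $E(M^2)$ then contains two kinds of terms. In the first kind, the same factor carries the coarser scale in both coordinates. In the second kind, the two coordinates order the scales oppositely. The second kind accounts for the unbounded ratio in Section 3.1.

After summation over $s$, however, exchanging $\mathbf x_1$ and $\mathbf x_2$ reverses the order of the scales and preserves second moments. Hence only terms of the first kind need to be estimated. The splitting of a product according to its finer factor is the paraproduct of Bony (1981), and our dyadic treatment of the resulting triangular sum is the classical Rademacher–Menshov device.

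### 2.5 Asymptotic null distribution

**Assumption 1.** There are constants $c_1$ and $c_2$ such that $0<c_1\le E(e^2\mid\mathbf x)\le c_2<\infty$ almost surely.

**Assumption 2.** There is a constant $c_3$ such that $E(e^4\mid\mathbf x)\le c_3$ almost surely. Moreover, as $n\to\infty$,

$$E(K_{12}K_{23}K_{34}K_{41})=o(\mathcal R^2),\qquad E(K_{12}^4)=o(n\mathcal R^2).$$

The constants do not depend on $n$ or $p$. The last display is Assumption 2 of Li et al. (2023). When $E(Y\mid\mathbf x)=E(Y)$, our moment bounds follow from their Assumption 1.

**Theorem 3.** *Suppose that $H_0'$ and Assumption 1 hold.*

*(i) There is an absolute constant $C$ such that, for all $n\ge5$, all $p$ and every copula of $\mathbf x$,*

$$\frac{\mathrm{var}(T_{n,p})}{\mathrm{var}(\widehat T_{n,p})}-1=\frac{E(T_{n,p}-\widehat T_{n,p})^2}{\mathrm{var}(\widehat T_{n,p})}\le C\Big(\frac{c_2}{c_1}\Big)^2\frac{\{\log\log(90p)\}^4}{n}.$$

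*(ii) If, in addition, Assumption 2 holds and $\log\log(90p)=o(n^{1/4})$, then $\{n(n-1)/2\}^{1/2}T_{n,p}/S$ converges in distribution to $N(0,1)$.*

Part (i) does not use Assumption 2. In the same range of $p$, it therefore also transfers to $T_{n,p}$ any non-normal limit of the standardized projection.

## 3 Single Pairs Versus Sums

Kendall's tau between $X_s$ and $X_t$ is $\tau_{st}=4\int\{uv+\Delta_{st}(u,v)\}\,d\mu_{st}-1$. Put $\nu_{st}=\mu_{st}-\lambda$. Since $\int uv\,d\nu_{st}=\int\Delta_{st}\,d\lambda$, we have

$$\tau_{st}=8\int\Delta_{st}\,d\lambda+4\int\Delta_{st}\,d\nu_{st}.\tag{3.1}$$

### 3.1 A single pair of covariates

The following example is included only to show that our inequalities have no termwise versions. It uses a Riesz product, a tool brought into planar discrepancy theory by Halász (1981); see Bilyk (2011).

**Example 1.** For $N\ge1$, the function

$$c_N(u,v)=\prod_{j=0}^N\big[1+\cos\{2\pi(4^ju+4^{N-j}v)\}\big]$$

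and all its translates are copula densities. Section S.6 verifies that, for a suitable translate, $R_{st}$ is of exact order $N16^{-N}$, whereas $D_{st}$ and $\tau_{st}^2$ are at least of order $N^216^{-N}$ as $N\to\infty$.

Pairs with $R_{st}$ of order $1/p$ cannot be ignored, because $p^2$ of them would contribute as much to $\mathcal R$ as the diagonal does. For such a pair, Example 1 allows $D_{st}/R_{st}$ to be at least of order $\log p$. An argument that bounds each pair separately must therefore lose a factor $\log p$. Theorem 2 shows that pairs of this kind can carry only a vanishing share of $\mathcal R$ as $p\to\infty$.

### 3.2 A dimension-free inequality for Kendall's tau

For Kendall's tau, aggregation removes the loss entirely.

**Theorem 4.** *There is an absolute constant $C$ such that, for every $p\ge1$ and every $p$-dimensional random vector with continuous margins,*

$$\sum_{s,t=1}^p\tau_{st}^2\le C\,\mathcal R,\qquad\sum_{s,t=1}^p\Big(\int\Delta_{st}\,d\mu_{st}\Big)^2\le C\,\mathcal R.$$

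Independent covariates show that the order $\mathcal R$ cannot be improved. The second sum is one quarter of the variance of $\sum_s\psi_s(1,3,4)\psi_s(2,5,6)$, the expression with two thresholds mentioned in Section 1. That variance is thus $O(\mathcal R)$ in every dimension, although the corresponding bound fails for individual pairs.

## 4 Discussion

The higher-order components of $T_{n,p}$ are governed by Hoeffding's coefficients, and aggregation keeps these within an iterated logarithm of the Blum–Kiefer–Rosenblatt coefficients. Under $H_0'$ and Assumption 1, this justifies the projection for every copula whenever $\log p$ grows at most polynomially in $n$, and far beyond that range.

Two limitations should be noted. First, Theorem 3 uses the population scale $S$, and we make no claim about its estimation. Second, we have not decided whether $\mathcal D/\mathcal R$ is bounded over all dimensions and copulas, and we do not claim that the exponent 4 is optimal. By Theorem 1 and inequality (S.7) below, such boundedness is necessary and sufficient for $\mathrm{var}(T_{n,p})/\mathrm{var}(\widehat T_{n,p})\to1$ to hold under $H_0'$ and Assumption 1 with no restriction at all on $p$.

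## REFERENCE

Bergsma, W. and Dassios, A. (2014). "A consistent test of independence based on a sign covariance related to Kendall's tau." *Bernoulli*, **20(2)**, 1006–1028.

Bergsma, W. and Dassios, A. (2026). "Bergsma–Dassios sign covariance with ties: a nonnegative decomposition and sharp bounds." arXiv:2609.06529.

Bilyk, D. (2011). "On Roth's orthogonal function method in discrepancy theory." *Uniform Distribution Theory*, **6(1)**, 143–184.

Blum, J.R., Kiefer, J., and Rosenblatt, M. (1961). "Distribution free tests of independence based on the sample distribution function." *The Annals of Mathematical Statistics*, **32(2)**, 485–498.

Bony, J.M. (1981). "Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires." *Annales Scientifiques de l'École Normale Supérieure*, **14(2)**, 209–246.

Drton, M., Han, F., and Shi, H. (2020). "High-dimensional consistent independence testing with maxima of rank correlations." *The Annals of Statistics*, **48(6)**, 3206–3227.

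Even-Zohar, C. (2020). "independence: Fast rank tests." arXiv:2010.09712.

Halász, G. (1981). "On Roth's method in the theory of irregularities of point distributions." In *Recent Progress in Analytic Number Theory*, Vol. 2, 79–94. London: Academic Press.

Hall, P. (1984). "Central limit theorem for integrated square error of multivariate nonparametric density estimators." *Journal of Multivariate Analysis*, **14(1)**, 1–16.

Hoeffding, W. (1948). "A non-parametric test of independence." *The Annals of Mathematical Statistics*, **19(4)**, 546–557.

Leung, D. and Drton, M. (2018). "Testing independence in high dimensions with sums of rank correlations." *The Annals of Statistics*, **46(1)**, 280–307.

Li, R., Xu, K., Zhou, Y., and Zhu, L. (2023). "Testing the effects of high-dimensional covariates via aggregating cumulative covariances." *Journal of the American Statistical Association*, **118(543)**, 2184–2194.

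Yanagimoto, T. (1970). "On measures of association and a related problem." *Annals of the Institute of Statistical Mathematics*, **22**, 57–63.

Zhang, X., Yao, S., and Shao, X. (2018). "Conditional mean and quantile dependence testing in high dimension." *The Annals of Statistics*, **46(1)**, 219–246.

Zhong, P.S. and Chen, S.X. (2011). "Tests for high-dimensional regression coefficients with factorial designs." *Journal of the American Statistical Association*, **106(493)**, 260–274.

Zhou, T., Zhu, L., Xu, C., and Li, R. (2020). "Model-free forward screening via cumulative divergence." *Journal of the American Statistical Association*, **115(531)**, 1393–1405.

Zhou, Y., Xu, K., Zhu, L., and Li, R. (2024). "Rank-based indices for testing independence between two high-dimensional vectors." *The Annals of Statistics*, **52(1)**, 184–206.

---

# Supplement

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

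## S.1. Proof of Theorem 1

The function $\psi_s$ is antisymmetric in its first two indices. Expanding the response factors and relabeling therefore gives

$$T_{n,p}=\frac1{(n)_5}\sum_{(i,j,k,l,r)}e_ie_j\sum_{s=1}^p\psi_s(i,k,r)\psi_s(j,l,r).\tag{S.1}$$

Write $M_{ij;r}=M(\mathbf x_i,\mathbf x_j;\mathbf x_r)$. Almost surely $\psi_s(i,k,r)=g_s(\mathbf x_i;U_{rs})-g_s(\mathbf x_k;U_{rs})$, so

$$\sum_{s=1}^p\psi_s(i,k,r)\psi_s(j,l,r)=M_{ij;r}-M_{il;r}-M_{kj;r}+M_{kl;r}.\tag{S.2}$$

Let $a_{ij}=a_{ji}$ be the average of (S.2) over distinct $k,l,r\notin\{i,j\}$. Then $T_{n,p}=(n)_2^{-1}\sum_{(i,j)}e_ie_ja_{ij}$, and independence yields

$$\mathrm{var}(T_{n,p})=2\sigma^4E(a_{12}^2)/(n)_2.$$

Put $L_{ij;r}=M_{ij;r}-K_{ij}$. Both $K$ and $L$ vanish when any one of their arguments is integrated out, and $E(L^2)=\mathcal D-\mathcal R$.

Consider the function $u\mapsto\prod_{i=1}^3g_s(\mathbf x_i;u)$, which vanishes at 0 and 1. Almost surely it has three distinct jump points, and the jumps are the $s$th summands of $M_{12;3}$, $M_{23;1}$ and $M_{31;2}$. Between the jumps, its derivative is minus the sum of the three pairwise products. The total increment is zero, so summing over $s$ gives

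$$L_{12;3}+L_{23;1}+L_{31;2}=0.$$

Let $N=n-2$. By this identity,

$$a_{12}=K_{12}-\frac1N\sum_k(K_{1k}+K_{2k})+\frac2{(N)_2}\sum_{k<l}K_{kl}+\frac1N\sum_kL_{12;k}+\frac1{(N)_2}\sum_{k<l}(L_{kl;1}+L_{kl;2}),$$

where $k$ and $l$ range over $\{3,\ldots,n\}$. The individual terms involve different sets of observations and are therefore uncorrelated. Hence

$$E(a_{12}^2)=\mathcal R\Big\{1+\frac2N+\frac2{(N)_2}\Big\}+(\mathcal D-\mathcal R)\Big\{\frac1N+\frac1{(N)_2}\Big\}=\frac{N\mathcal R+\mathcal D}{N-1}.$$

Since $S^2=\sigma^4\mathcal R$, both assertions follow. $\square$

## S.2. Three Lemmas and Their Proofs

In this section we fix a pair $(s,t)$, possibly with $s=t$, and drop these subscripts. Extend $\Delta$ by zero outside the unit square. Both margins of $\nu=\mu-\lambda$ vanish, so $\Delta$ is the distribution function of $\nu$ on the whole plane. It is 1-Lipschitz in each variable. Hats denote Fourier transforms, so that $R=(2\pi)^{-2}\int|\widehat\Delta|^2$.

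Fix an even, infinitely differentiable probability density $\phi$ that is supported on $[-1,1]$ and positive on $(-1,1)$. For each integer $i$, put $h_i=2^{-i}$ and $\phi_i(u)=\phi(u/h_i)/h_i$. Let $P_i$ be convolution with $\phi_i$ for $i\ge1$, and let $P_0=0$.

A *block* is a set of integers $A=\{a+1,\ldots,b\}$ with $0\le a<b$. We write $a(A)=a$, $b(A)=b$ and $P_A=P_b-P_a$. Define

$$\Delta^{A,B}=(P_A\otimes P_B)\Delta,$$

and abbreviate $\Delta^{\{i\},\{j\}}$ to $\Delta^{i,j}$.

Let $\chi_i$ be the Fourier multiplier of $P_i-P_{i-1}$. The function $\chi_1$ decreases rapidly, and $|\chi_i(\xi)|\lesssim\min\{h_i|\xi|,(h_i|\xi|)^{-2}\}$ for $i\ge2$. Consequently,

$$\sup_\xi\sum_{i\ge1}|\chi_i(\xi)|(1+h_i|\xi|)\lesssim1.\tag{S.3}$$

For $i,j\ge0$ and $z\in[0,1]^2$, define

$$q_{ij}(z)=\mu\big(z+[-h_i,h_i]\times[-h_j,h_j]\big).$$

This local mass controls all the finer components of $\Delta$:

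$$\sum_{i'>i}\sum_{j'>j}|\Delta^{i',j'}(z)|\le\{q_{ij}(z)+4h_ih_j\}/4.\tag{S.4}$$

To see this, put $\Psi_0=0$ and $\Psi_i(w)=\int_0^w\phi_i$ for $i\ge1$. Because the margins of $\nu$ vanish,

$$(P_i\otimes P_j)\Delta(u,v)=\int\Psi_i(u-u')\Psi_j(v-v')\,d\nu(u',v').$$

For fixed $w$, the numbers $\Psi_i(w)$ have a common sign, and their absolute values are nondecreasing in $i$ and at most $1/2$. If $h_i<|w|\le1$, then $|\Psi_i(w)|=1/2$. Hence, for $|w|\le1$,

$$\sum_{i'>i}|\Psi_{i'}(w)-\Psi_{i'-1}(w)|\le I(|w|\le h_i)/2.$$

Using this in both variables, together with $|\nu|\le\mu+\lambda$, proves (S.4).

Let $c_\phi=\min_{|u|\le1/2}\phi(u)\in(0,1]$ and $\Lambda=32/c_\phi^2$. Define

$$\Gamma_{ij}=\{z\in[0,1]^2:q_{ij}(z)>\Lambda h_ih_j\},\qquad\beta_{ij}=\int_{\Gamma_{ij}}q_{ij}\,d\mu.$$

Thus $\Gamma_{ij}$ is the set near which $\mu$ is much denser than $\lambda$ at scale $(i,j)$. The uniform margins give $q_{i0}\le2h_i$, so $\Gamma_{i0}$ is empty.

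By an $(i,j)$-*cell* we mean a member of the standard partition of the plane into half-open rectangles of size $h_i\times h_j$. If $z$ lies in such a cell $Q$, then $\mu(Q)\le q_{ij}(z)$.

**Lemma 1.** *We have*

$$\sum_{i,j\ge0}(h_ih_j)^2\mu(\Gamma_{ij})\le\sum_{i,j\ge0}h_ih_j\beta_{ij}\lesssim R.$$

*Proof.* The first inequality follows from the definition of $\Gamma_{ij}$.

For the second, put $\rho_{ij}=(\phi_{i-2}\otimes\phi_{j-2})*\nu$. Let $Q$ be an $(i,j)$-cell, and take $y\in Q$ and $z\in Q\cap\Gamma_{ij}$. The rectangle that defines $q_{ij}(z)$ is contained in $y+[-2h_i,2h_i]\times[-2h_j,2h_j]$. On this set, the convolution kernel centered at $y$ is at least $2/(\Lambda h_ih_j)$. Therefore

$$\rho_{ij}(y)\ge\frac{2q_{ij}(z)}{\Lambda h_ih_j}-1\ge\frac{q_{ij}(z)}{\Lambda h_ih_j}.$$

Both $\mu(Q)$ and $q_{ij}(z)$ are thus at most $\Lambda h_ih_j\inf_Q\rho_{ij}$, and

$$\int_{Q\cap\Gamma_{ij}}q_{ij}\,d\mu\le\Lambda^2h_ih_j\int_Q\rho_{ij}(y)^2\,dy.$$

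Summing over cells gives $h_ih_j\beta_{ij}\le\Lambda^2(h_ih_j)^2\int\rho_{ij}^2$. Since $\nu=\partial_u\partial_v\Delta$,

$$|\widehat\rho_{ij}(\xi,\zeta)|=|\xi\widehat\phi(4h_i\xi)|\,|\zeta\widehat\phi(4h_j\zeta)|\,|\widehat\Delta(\xi,\zeta)|.$$

The lemma follows from Plancherel's identity and the bound $\sup_\xi\sum_i|h_i\xi\,\widehat\phi(4h_i\xi)|^2\lesssim1$. $\square$

In the next two lemmas, each of $\mathcal A$ and $\mathcal B$ is a family of pairwise disjoint blocks.

**Lemma 2.** *For blocks with $b(A)=i$ and $b(B)=j$, let $G_{A,B}=\{z:q_{ij}(z)\le4\Lambda h_ih_j\}$. Then*

$$\sum_{A\in\mathcal A}\sum_{B\in\mathcal B}\int_{G_{A,B}}(\Delta^{A,B})^2\,d\mu\lesssim R.$$

*Proof.* A smooth function on an interval of length $h$ satisfies $\sup f^2\le2h^{-1}\int\{f^2+h^2(f')^2\}$. Apply this in each variable to $f=\Delta^{A,B}$ on an $(i,j)$-cell $Q$. We obtain

$$\sup_Qf^2\le\frac4{h_ih_j}\int_Q\big(f^2+h_i^2f_u^2+h_j^2f_v^2+h_i^2h_j^2f_{uv}^2\big)\,du\,dv.$$

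Every cell that meets $G_{A,B}$ has $\mu(Q)\le4\Lambda h_ih_j$. Summing over these cells and using Plancherel's identity gives

$$\int_{G_{A,B}}f^2\,d\mu\lesssim\int|\widehat\Delta(\xi,\zeta)|^2w_A(\xi)^2w_B(\zeta)^2\,d\xi\,d\zeta,$$

where $w_A(\xi)=|\sum_{k\in A}\chi_k(\xi)|(1+h_{b(A)}|\xi|)$. Since $h_{b(A)}\le h_k$ for $k\in A$, (S.3) gives $\sum_Aw_A(\xi)\lesssim1$, and hence $\sum_Aw_A(\xi)^2\lesssim1$. The same holds for $\mathcal B$. $\square$

**Lemma 3.** *We have*

$$\sum_{A\in\mathcal A}\sum_{B\in\mathcal B}\int_{\Gamma_{a(A),a(B)}}(\Delta^{A,B})^2\,d\mu\lesssim R.$$

*Proof.* Fix $z$ and $A$, and put $i=a(A)$. Suppose that $z\in\Gamma_{ij}$ for some $j$, and take the least such $j$. Then $j\ge1$, and

$$q_{ij}(z)\le q_{i,j-1}(z)\le2\Lambda h_ih_j.$$

The blocks $B\in\mathcal B$ with $z\in\Gamma_{i,a(B)}$ are disjoint subsets of $\{j+1,j+2,\ldots\}$. By (S.4), the sum of $|\Delta^{A,B}(z)|$ over these blocks is at most $\Lambda h_ih_j$. For every $z$, it follows that

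$$\sum_{B\in\mathcal B}\Delta^{A,B}(z)^2\,I(z\in\Gamma_{i,a(B)})\le\Lambda^2\sum_{j\ge0}(h_ih_j)^2I(z\in\Gamma_{ij}).$$

Distinct blocks $A$ have distinct values of $i$. Summing over $A$, integrating against $\mu$ and applying Lemma 1 completes the proof. $\square$

## S.3. Proof of Theorem 2

The inequality $\mathcal R\le\mathcal D$ follows from (2.1) and Jensen's inequality. The last inequality of the theorem follows from (2.2). We prove the middle one in three steps, writing $\|\cdot\|$ for the $L^2$ norm of a random variable.

For a block $A$, define

$$d_{s,A}(\mathbf x_1;\mathbf x_3)=\{P_Ag_s(\mathbf x_1;\cdot)\}(U_{3s}).$$

By Fubini's theorem,

$$E\{d_{s,A}(\mathbf x_1;\mathbf x_3)\,d_{t,B}(\mathbf x_1;\mathbf x_3)\mid\mathbf x_3\}=\Delta_{st}^{A,B}(U_{3s},U_{3t}).\tag{S.5}$$

Let $J=2^m$, with $m$ to be chosen. For $0\le r\le m$, let $\mathcal A_r$ be the partition of $\{1,\ldots,J\}$ into consecutive blocks of length $2^r$. Define

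$$M_r=\sum_{s=1}^p\sum_{A\in\mathcal A_r}d_{s,A}(\mathbf x_1;\mathbf x_3)\,d_{s,A}(\mathbf x_2;\mathbf x_3).$$

Conditioning on $\mathbf x_3$ and using (S.5) gives

$$\|M_r\|^2=\sum_{s,t}\sum_{A,B\in\mathcal A_r}\int(\Delta_{st}^{A,B})^2\,d\mu_{st}.\tag{S.6}$$

**Step 1: blocks of length one.** Outside $\Gamma_{i-1,j-1}$ we have $q_{ij}\le q_{i-1,j-1}\le4\Lambda h_ih_j$. The sets $\Gamma_{i-1,j-1}$ and $G_{\{i\},\{j\}}$ therefore cover the unit square. Applying Lemmas 2 and 3 to each pair $(s,t)$ gives $\|M_0\|^2\lesssim\mathcal R$.

**Step 2: doubling the length.** For $r\ge1$, split each $A\in\mathcal A_r$ into its lower half $A^-$ and its upper half $A^+$. Put

$$N_r=\sum_{s=1}^p\sum_{A\in\mathcal A_r}d_{s,A^-}(\mathbf x_1;\mathbf x_3)\,d_{s,A^+}(\mathbf x_2;\mathbf x_3),$$

and let $N_r'$ be the same expression with $\mathbf x_1$ and $\mathbf x_2$ exchanged. Since $d_{s,A}=d_{s,A^-}+d_{s,A^+}$, we have $M_r=M_{r-1}+N_r+N_r'$. The variables $N_r$ and $N_r'$ have the same law, so

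$$\|M_r\|\le\|M_{r-1}\|+2\|N_r\|.$$

This is the point at which summation over all pairs is essential. By (S.5),

$$\|N_r\|^2=\sum_{s,t}\sum_{A,B\in\mathcal A_r}\int\Delta_{st}^{A^-,B^-}\,\Delta_{st}^{A^+,B^+}\,d\mu_{st}.$$

For each term, put $i=b(A^-)=a(A^+)$ and $j=b(B^-)=a(B^+)$. Split the integral between the set $\Gamma_{ij}$ of the pair $(s,t)$ and its complement. On each part, apply the Cauchy–Schwarz inequality to the integral and the sums jointly.

- The complement of $\Gamma_{ij}$ lies in $G_{A^-,B^-}$. There, the squares of the first factors have total $\lesssim\mathcal R$ by Lemma 2. The squares of the second factors have total at most $\|M_{r-1}\|^2$ by (S.6).
- On $\Gamma_{ij}$, the squares of the second factors have total $\lesssim\mathcal R$ by Lemma 3. The squares of the first factors have total at most $\|M_{r-1}\|^2$ by (S.6).

It follows that $\|N_r\|^2\le C_0^2\,\mathcal R^{1/2}\|M_{r-1}\|$ for an absolute constant $C_0$. With $y_r=(\|M_r\|^2/\mathcal R)^{1/4}$, we obtain

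$$y_r^2\le y_{r-1}^2+2C_0y_{r-1}\le(y_{r-1}+C_0)^2.$$

Together with Step 1, this gives $\|M_m\|^2\lesssim(m+1)^4\mathcal R$.

**Step 3: removing the smoothing.** The partition $\mathcal A_m$ has a single block, whose operator is $P_J$. The Lipschitz property gives $|\Delta_{st}-(P_J\otimes P_J)\Delta_{st}|\le2h_J$ everywhere. Hence, by (S.6),

$$\mathcal D\le2\|M_m\|^2+8p^24^{-J}.$$

Take the least $m\ge0$ such that $4^{2^m}\ge p^2/\mathcal R$. The last term is then at most $8\mathcal R$. Since $p^2/\mathcal R\ge90$, we also have $m+1\lesssim\log\log(p^2/\mathcal R)$. This completes the proof. $\square$

## S.4. Proof of Theorem 3

(i) By (S.1), $T_{n,p}$ is the average, over ordered five-tuples of distinct observations, of

$$f(\mathbf z_1,\ldots,\mathbf z_5)=e_1e_2\sum_{s=1}^p\psi_s(1,3,5)\psi_s(2,4,5).$$

The four terms in (S.2) are uncorrelated, and each has second moment $\mathcal D$. Assumption 1 thus gives $E(f^2)\le4c_2^2\mathcal D$. It also gives $S^2\ge c_1^2\mathcal R$.

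Under $H_0'$, each summand of $f$ vanishes when $\mathbf z_1$ or $\mathbf z_2$ is integrated out. Moreover, $E(f\mid\mathbf z_1,\mathbf z_2)=e_1e_2K_{12}$. Therefore $\widetilde f=f-e_1e_2K_{12}$ has conditional mean zero given any two of its arguments, and $E(\widetilde f^2)\le E(f^2)$.

The difference $T_{n,p}-\widehat T_{n,p}$ is the average of $\widetilde f$. It is uncorrelated with $\widehat T_{n,p}$, which proves the equality in (i).

Two terms of this average are uncorrelated unless they share at least three observations. The proportion of such pairs of tuples is at most $\binom53(5)_3/(n)_3=600/(n)_3$. Consequently,

$$\frac{E(T_{n,p}-\widehat T_{n,p})^2}{\mathrm{var}(\widehat T_{n,p})}\le\frac{1200}{n-2}\Big(\frac{c_2}{c_1}\Big)^2\frac{\mathcal D}{\mathcal R}.\tag{S.7}$$

Theorem 2 now gives (i).

(ii) We use Theorem 1 of Hall (1984), which states the following. Let $H_n$ be a symmetric, square-integrable kernel with $E\{H_n(\mathbf z_1,\mathbf z_2)\mid\mathbf z_1\}=0$, and put

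$$G_n(\mathbf z_1,\mathbf z_2)=E\{H_n(\mathbf z_1,\mathbf z_3)H_n(\mathbf z_2,\mathbf z_3)\mid\mathbf z_1,\mathbf z_2\}.$$

If $E(G_n^2)+n^{-1}E(H_n^4)=o[\{E(H_n^2)\}^2]$, then $\sum_{i<j}H_n(\mathbf z_i,\mathbf z_j)$, divided by its standard deviation, converges in distribution to $N(0,1)$. The law of $\mathbf z_i$ may depend on $n$, since $\mathbf z_i$ can be written as a function of a uniform variable.

Take $H_n=e_1e_2K_{12}$. Then $E(H_n^2)\ge c_1^2\mathcal R$ and $E(H_n^4)\le c_3^2E(K_{12}^4)=o(n\mathcal R^2)$.

Let $\mathbf K$ be the integral operator with kernel $K$, and let $\mathbf V$ be multiplication by $\{E(e^2\mid\mathbf x)\}^{1/2}$. The operator norm of $\mathbf V$ is at most $c_2^{1/2}$. The ideal property of the Schatten 4-norm gives

$$E(G_n^2)=\mathrm{tr}\{(\mathbf V\mathbf K\mathbf V)^4\}\le c_2^4\,\mathrm{tr}(\mathbf K^4)=c_2^4E(K_{12}K_{23}K_{34}K_{41})=o(\mathcal R^2).$$

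The standardized projection is therefore asymptotically standard normal. Part (i) and Slutsky's theorem transfer this limit to $T_{n,p}$. $\square$

## S.5. Proof of Theorem 4

Since $(\int\Delta_{st}\,d\lambda)^2\le R_{st}$, identity (3.1) reduces both assertions to

$$\sum_{s,t}\Big(\int\Delta_{st}\,d\nu_{st}\Big)^2\lesssim\mathcal R.\tag{S.8}$$

Put $\kappa_{st}^{i,j}=\int\Delta_{st}^{i,j}\,d\nu_{st}$ for $i,j\ge1$.

**Step 1: scales ordered in the same way.** Fix a pair and drop its subscripts. We show that

$$\sum_{1\le i\le i'}\ \sum_{1\le j\le j'}|\kappa^{i,j}\kappa^{i',j'}|\lesssim R.\tag{S.9}$$

Integration by parts gives $\kappa^{i,j}=\int\Delta\,\partial_u\partial_v\Delta^{i,j}\,du\,dv$. Hence

$$|\kappa^{i,j}|\lesssim\int|\widehat\Delta(\xi,\zeta)|^2\,|\xi\chi_i(\xi)|\,|\zeta\chi_j(\zeta)|\,d\xi\,d\zeta,$$

and (S.3) yields

$$\sum_{i,j\ge1}h_ih_j|\kappa^{i,j}|\lesssim R.\tag{S.10}$$

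For $i,j\ge0$, let $\alpha_{ij}=\int(q_{ij}+4h_ih_j)\,d(\mu+\lambda)$, which is nonincreasing in $j$. Fubini's theorem gives $\int q_{ij}\,d\lambda\le4h_ih_j$. From this, (S.4) and the definition of $\beta_{ij}$, we have

$$\sum_{i'>i}\sum_{j'>j}|\kappa^{i',j'}|\le\alpha_{ij}\le2\Lambda h_ih_j+\beta_{ij}.\tag{S.11}$$

The left side of (S.9) is thus at most $\sum_{i,j\ge0}|\kappa^{i+1,j+1}|\alpha_{ij}$.

For each $i$, let $k=k(i)$ be the least index with $\alpha_{ik}>3\Lambda h_ih_k$, or infinity if there is none. Since $\beta_{i0}=0$, we have $k\ge1$. By (S.10), the terms with $j<k(i)$ have total $\lesssim R$.

If $k$ is finite, then $\alpha_{ik}\le\alpha_{i,k-1}\le6\Lambda h_ih_k$, while (S.11) gives $\beta_{ik}>\Lambda h_ih_k$. Using (S.11) once more,

$$\sum_{j\ge k}|\kappa^{i+1,j+1}|\alpha_{ij}\le\alpha_{ik}^2\le36\Lambda\,h_ih_k\beta_{ik}.$$

Summing over $i$ and applying Lemma 1 proves (S.9).

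**Step 2: aggregation.** Define

$$\omega_{s,i}(\mathbf x_1,\mathbf x_2)=d_{s,\{i\}}(\mathbf x_1;\mathbf x_2)-E\{d_{s,\{i\}}(\mathbf x_1;\mathbf x_2)\mid\mathbf x_1\}.$$

By (S.5) and Fubini's theorem, $E(\omega_{s,i}\,\omega_{t,j})=\kappa_{st}^{i,j}$. For an integer $J\ge1$, let

$$W=\sum_{s=1}^p\sum_{1\le i\le i'\le J}\gamma_{ii'}\,\omega_{s,i}(\mathbf x_1,\mathbf x_2)\,\omega_{s,i'}(\mathbf x_3,\mathbf x_4),$$

where $\gamma_{ii}=1/2$ and $\gamma_{ii'}=1$ for $i<i'$. Expanding the square and applying (S.9) to each pair gives $E(W^2)\lesssim\mathcal R$.

Let $W'$ be obtained from $W$ by exchanging $(\mathbf x_1,\mathbf x_2)$ with $(\mathbf x_3,\mathbf x_4)$. Then $W+W'$ is the unweighted sum over all $i,i'\le J$. Therefore

$$\sum_{s,t}\Big(\sum_{i,j\le J}\kappa_{st}^{i,j}\Big)^2=E(W+W')^2\le4E(W^2)\lesssim\mathcal R.$$

The inner sum equals $\int(P_J\otimes P_J)\Delta_{st}\,d\nu_{st}$, and its integrand converges uniformly to $\Delta_{st}$. Letting $J\to\infty$ proves (S.8). $\square$

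## S.6. Verification of Example 1

For $\epsilon\in\{-1,0,1\}^{N+1}$, let $|\epsilon|$ be the number of nonzero entries. Put $k_\epsilon=\sum_{j=0}^N\epsilon_j4^j$ and $l_\epsilon=\sum_{j=0}^N\epsilon_j4^{N-j}$. Then

$$c_N(u,v)=\sum_\epsilon2^{-|\epsilon|}\exp\{2\pi\mathrm i(k_\epsilon u+l_\epsilon v)\},$$

and the frequencies are distinct. For $\epsilon\ne0$, let $d$ be the distance between its first and last nonzero positions. If $d=0$, then $k_\epsilon l_\epsilon=4^N$. In general, $|k_\epsilon l_\epsilon|\ge(4/9)4^{N+d}$. In particular, $k_\epsilon$ and $l_\epsilon$ are nonzero, so the margins are uniform.

Once the two extreme positions are fixed, the sum of $4^{-|\epsilon|}$ equals $1/2$ if $d=0$, and $(1/4)(3/2)^{d-1}$ if $d\ge1$.

Let $f$ be obtained from $c_N-1$ by dividing the coefficient indexed by $\epsilon$ by $-4\pi^2k_\epsilon l_\epsilon$, so that $\partial_u\partial_vf=c_N-1$. Put $\theta=4^{-N}/(4\pi^2)$. Summing the geometric series in $d$ gives

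$$\Big|\int fc_N\,d\lambda\Big|\ge\Big(\frac12-\frac9{40}\Big)(N+1)\theta,\qquad\frac12(N+1)\theta^2\le\int f^2\,d\lambda\le\frac35(N+1)\theta^2.$$

For the density $c_N(u+a,v+b)$, we have

$$\Delta(u,v)=f(u+a,v+b)-f(u+a,b)-f(a,v+b)+f(a,b).$$

The four terms are orthogonal in $L^2(\lambda)$. Hence $R\ge\int f^2d\lambda$, and the average of $R$ over $(a,b)\in[0,1]^2$ is $4\int f^2d\lambda$. Choose a translate for which $R$ does not exceed this average. Then $R$ is of exact order $N\theta^2$.

The margins of $\nu$ vanish, so $\int\Delta\,d\nu=\int fc_N\,d\lambda$, whose absolute value is at least of order $N\theta$. On the other hand, $|\int\Delta\,d\lambda|\le R^{1/2}=O(N^{1/2}\theta)$. The claims about $\tau^2$ and $D$ now follow from (3.1) and from $D\ge(\int\Delta\,d\mu)^2$. $\square$
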